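# Square-root and Cube-root Laws for Kronecker-factored Quasi-Newton Methods on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

K-BFGS approximates the inverse Hessian of a layer by a Kronecker product and updates each factor with one secant pair at a time. We determine how much such updates can achieve on strongly convex quadratics in an $n\times d$ weight matrix whose Hessian is exactly a Kronecker product. We assume full-batch gradients and exact arithmetic.

With $r$ exact secant pairs per factor and $1\ll r\ll\min(n,d)$, the optimal worst-case number of steps to the minimizer is $(1+o(1))\,nd/r^2$. With one pair per iteration, the threshold is $N=\min\{n,d,(nd)^{1/3}\}$. Suitable BFGS pairs solve every such problem in $5N$ iterations. For each horizon up to $N/60$, there is a problem on which no choice of pairs, step sizes or momentum beats the Chebyshev bound on the loss by more than a factor of 8.

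If the input factor is exact, the output Hessian has simple eigenvalues and the initial error has rank $n$, the optimum for exact pairs is about $\sqrt{2n}$ iterations. We determine it to within one iteration. On these problems, the averaged pairs of K-BFGS need at least $n/2$. We also show that, in any network, these pairs never change the output factor of a layer followed by batch normalization. Our optimal pairs require eigendecompositions, so they do not give a cheaper algorithm.

## 1 Introduction

Quasi-Newton (QN) methods learn curvature from secant pairs. A classical measure of their efficiency is the number of iterations they need to minimize a quadratic. BFGS with exact line searches needs at most as many iterations as there are variables (Nocedal & Wright, 2006). For a layer of a neural network with an $n\times d$ weight matrix, this number is $nd$.

Kronecker-factored methods, such as KFAC (Martens & Grosse, 2015) and Shampoo (Gupta et al., 2018), precondition the gradient with an $n\times n$ output factor and a $d\times d$ input factor. Goldfarb et al. (2020) proposed to maintain both factors by BFGS updates. Ren et al. (2021) extended this method, K-BFGS, to convolutional layers, forming each pair by averaging over the minibatch and the spatial locations. Their convergence theorem covers a limited-memory variant. It uses only eigenvalue bounds on the factors, so it does not quantify what the updates gain. The later method of Ko et al. (2026) obtains each factor from a matrix subproblem and is outside the class studied here.

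One may hope to improve K-BFGS by choosing better pairs. Existing rules choose them randomly (Gower & Richtárik, 2017), greedily (Rodomanov & Nesterov, 2021), or so as to move extreme eigenvalues of the preconditioned Hessian to 1 (*Optimal Curvature Pairs for BFGS*, arXiv:2612.45875). These rules aim to recover the inverse Hessian. For a general factor, that takes a number of rank-two updates linear in its dimension. Conjugate pairs, for example, give termination in $\max(n,d)+1$ iterations.

In the other direction, lower bounds for gradient oracles (Nemirovski & Yudin, 1983; Dereziński et al., 2026; Shamir, 2026) concern unstructured Hessians. They do not carry over to Kronecker products, which four gradients can identify when $n=d$ (Section 2.1). A limit for these problems has to come from the form of the updates. We are not aware of an earlier termination bound for Kronecker-factored BFGS that is sublinear in the layer width, or of a lower bound that allows arbitrary pairs.

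### 1.1 Our Contributions

We give matching upper and lower bounds for quadratics with an exactly Kronecker Hessian, using full-batch gradients and exact arithmetic. The main lower bounds allow the pairs, step sizes and momentum coefficients to depend on the entire problem, including its solution.

First, we show that a factor becomes useful long before it has been learned. With $r$ BFGS updates, its $n$ eigenvalues can be merged into about $n/r$ distinct values. This yields the worst-case law $nd/r^2$, whose leading constant is exact for $1\ll r\ll\min(n,d)$.

Second, with one pair per iteration, a square layer needs $\Theta(n^{2/3})$ iterations in the worst case. Up to a fixed fraction of that horizon, the updates improve the worst-case loss of conjugate gradients by at most a constant factor.

Third, we consider an exact input factor. The following counts hold for *every* output Hessian with simple eigenvalues and *every* initial error of rank $n$.

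| Pairs given to the output factor | Iterations to reach the minimizer |
|---|---|
| None | $n$ |
| Averaged pairs of K-BFGS | at least $n/2$ |
| Best pairs, memory $p$ | $\Theta(\sqrt n+n/p)$ |
| Best exact pairs, full memory | $\sqrt{2n}+O(1)$ |

Finally, we show that batch normalization after a layer freezes its K-BFGS output factor. This last result does not require a quadratic loss.

Our constructions rest on the converse of eigenvalue interlacing (Fan & Pall, 1957). The closest earlier obstruction that we know is due to Farrell (2016): a rank-$r$ perturbation multiplies the number of distinct eigenvalues of a diagonalizable matrix by at most $r+1$. That result concerns one fixed perturbation, whereas our factors may change at every iteration. One of our proofs counts dimensions of block Krylov spaces, as is familiar from block conjugate gradients (O'Leary, 1980).

## 2 Kronecker-factored Quadratics and Secant Methods

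### 2.1 A Convolutional Layer with an Exact Kronecker Hessian

Consider a layer with outputs $h_t=Wa_t\in\mathbb R^n$ at spatial locations $t\in\mathcal T$. The patch $a_t\in\mathbb R^d$ includes a final coordinate equal to 1. For $G\succ0$, let

$$
f(W)=\tfrac12\,\mathbb E\sum_{t\in\mathcal T}(h_t-W_*a_t)^\top G\,(h_t-W_*a_t)=\tfrac12\operatorname{tr}(E^\top GEA). \tag{1}
$$

Here $\mathbb E$ averages over the data, $E=W-W_*$, and $A=\mathbb E\sum_t a_ta_t^\top$. We assume $A\succ0$. The gradient is $GEA$ and the Hessian is $A\otimes G$. Thus the Kronecker approximation of Ren et al. (2021) is exact for (1).

If $n=d$, four gradients reveal $GXA$ for $X=I$, $X=D$ and $X=\mathbf 1\mathbf 1^\top$, where $D$ is diagonal with distinct entries. Hence they reveal $GDG^{-1}$ and $G\mathbf 1\mathbf 1^\top G^{-1}$. Only scalar matrices commute with both $D$ and $\mathbf 1\mathbf 1^\top$, so these gradients determine $A\otimes G$.

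### 2.2 The Class of Methods

The BFGS update of $H$ with a pair $(s,y)$ is

$$
H^+=(I-\rho sy^\top)H(I-\rho ys^\top)+\rho ss^\top,\qquad \rho=1/s^\top y. \tag{2}
$$

**Definition 2.1.** Fix an initial matrix $H^{\rm in}\succ0$. A symmetric matrix $H$ is *built from* the pairs $(s_i,y_i)_{i\le r}$ if, for some $\sigma>0$,

$$
\operatorname{range}(H-\sigma H^{\rm in})\subseteq\operatorname{span}\{s_i,\ H^{\rm in}y_i:\ i\le r\}.
$$

A pair is *exact* if $y=Gs$ for the output factor, or $y=As$ for the input factor.

The correction in (2) has its range in $\operatorname{span}\{s,Hy\}$. By induction, BFGS and L-BFGS matrices are built from their pairs. We study iterations of the form

$$
W_{k+1}=W_k-H_G^kM_kH_A^k,\qquad M_k=\sum_{i=0}^k\beta_{ki}\nabla f(W_i), \tag{3}
$$

with arbitrary real coefficients $\beta_{ki}$. We write $E_k=W_k-W_*$ and use the following terms.

- A method has **budget $r$** if each factor has one list of at most $r$ pairs from which all of its matrices are built.
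- A method is **sequential** if each factor has a sequence of pairs, and its matrix at index $k$ is built from the first $k$ of them. A zero pair represents a skipped update.
- A method has **no momentum** if $M_k=\alpha_k\nabla f(W_k)$.

Full-batch K-BFGS and its limited-memory version K-BFGS(L), without weight decay, are sequential methods. They start from $H_G^{\rm in}=\lambda_G^{-1}I$. Their double damping replaces $(s,y)$ by

$$
\tilde s=\theta s+(1-\theta)Hy,\qquad \tilde y=y+\lambda_G\tilde s. \tag{4}
$$

Both new vectors lie in the span of the current and earlier undamped pairs. Hence the output factor is also built from the undamped pairs.

**Normalization.** The substitution $W=(H_G^{\rm in})^{1/2}W'(H_A^{\rm in})^{1/2}$ preserves (1)–(3) and the exactness of pairs, and turns both initial factors into identities. We make this substitution in all statements about (1), so eigenvalues and condition numbers refer to the normalized problem. Appendix A realizes the hard problems of Theorems 4.1 and 4.2 as convolutional layers under the initialization of Ren et al. (2021).

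## 3 What Secant Pairs Can and Cannot Change

Our results use three lemmas. All proofs are given in the Appendix. The first lemma says that $r$ updates can divide the number of distinct eigenvalues by about $r$.

**Lemma 3.1.** For every $n\times n$ matrix $G\succ0$ and every integer $r\ge0$, at most $r$ BFGS updates with exact pairs produce a matrix $H\succ0$ such that $HG$ has at most $1+\lfloor n/(r+1)\rfloor$ distinct eigenvalues.

The second lemma identifies the components of the error that the pairs cannot affect.

**Lemma 3.2.** For any run of (3) with a finite budget, there are polynomials $\phi_k$ with $\deg\phi_k\le k$ and $\phi_k(0)=1$ that have the following property. Suppose that $Gx=\gamma x$ and $Az=\eta z$. Suppose also that $x$ is orthogonal to both vectors of every output pair, and $z$ to both vectors of every input pair. Then

$$
x^\top E_kz=\phi_k(\gamma\eta)\,x^\top E_0z .
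$$

The eigenvalues of $A\otimes G$ are products, so we cannot simply place them at Chebyshev nodes. The third lemma supplies a substitute of the same size, up to a constant.

**Lemma 3.3.** Let $\kappa>1$, and let $K,m_1,m_2$ be positive integers with $m_1m_2\ge46^2K$. There are sets $\Gamma_1,\Gamma_2$ of positive numbers with $|\Gamma_i|\le m_i$ such that the product set $\Gamma_1\Gamma_2$ lies in $[1,\kappa]$ and

$$
\max_{\Gamma_1\Gamma_2}|\phi|\ \ge\ \tfrac12\max_{[1,\kappa]}|\phi|
$$

for every real polynomial $\phi$ of degree at most $K$.

## 4 Termination Results

### 4.1 Case 1: Both Factors Are Updated

Let $K(n,d,r)$ be the least $K$ such that, for every problem (1) and every $W_0$, some method with budget $r$ and exact pairs has $W_K=W_*$.

**Theorem 4.1.** For all integers $r\ge0$ and $e\ge1$,

$$
\Big\lfloor\frac n{r+e}\Big\rfloor\Big\lfloor\frac d{r+e}\Big\rfloor-\frac{n+d}e
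\ \le\ K(n,d,r)\ \le\
\Big(1+\Big\lfloor\frac n{r+1}\Big\rfloor\Big)\Big(1+\Big\lfloor\frac d{r+1}\Big\rfloor\Big).
$$

In particular, $K(n,d,r)=(1+o(1))\,nd/r^2$ when $r\to\infty$ and $r/\min(n,d)\to0$.

A sequential method spends $r$ iterations acquiring $r$ pairs. For $n=d\to\infty$ and exact pairs, Theorem 4.1 therefore places the optimal worst-case termination time between $(1-o(1))n^{2/3}$ and $(1.89+o(1))n^{2/3}$. To see this, take $r\sim n^{2/3}$ and $r\sim(2n^2)^{1/3}$, respectively.

The next theorem covers all layer shapes, arbitrary pairs and approximate minimization. Let

$$
N=\min\{n,\ d,\ (nd)^{1/3}\},\qquad C_K(\kappa)=T_K\Big(\frac{\kappa+1}{\kappa-1}\Big),
$$

where $T_K$ is the Chebyshev polynomial of degree $K$. The conjugate gradient method has the form (3) and uses no pairs. When $\operatorname{cond}(A\otimes G)\le\kappa$, it satisfies the Chebyshev bound $f(W_K)\le f(W_0)/C_K(\kappa)^2$.

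**Theorem 4.2.**

i) (Termination) For every problem (1) and every $W_0$, some sequential method reaches $W_*$ within $5N$ iterations. It uses BFGS updates, exact pairs and no momentum.

ii) (No earlier gain) Let $\kappa>1$ and let $K$ be an integer with $1\le K\le N/60$. There are a problem (1) with $\operatorname{cond}(A\otimes G)\le\kappa$ and a point $W_0\ne W_*$ such that every sequential method, with arbitrary pairs, satisfies

$$
f(W_K)\ \ge\ \frac{f(W_0)}{8\,C_K(\kappa)^2}.
$$

**Corollary 4.3.** Let $\kappa\ge2$ and $0<\epsilon\le1/16$. Over problems (1) with condition number at most $\kappa$, the optimal worst-case number of sequential iterations needed for $f(W_k)\le\epsilon f(W_0)$ is

$$
\Theta\big(\min\{\sqrt\kappa\,\log(1/\epsilon),\ N\}\big).
$$

The hard problems above have repeated eigenvalues. For schedules fixed in advance, the cube root also appears on an open set of Hessians.

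**Proposition 4.4.** Suppose that $A$ and $G$ have simple eigenvalues, and that consecutive eigenvalues of $A$ differ by a factor larger than $\operatorname{cond}(G)$. Consider a sequential method with no momentum whose factors and step sizes do not depend on $W_0$. If $W_k=W_*$ for all $W_0$, then $k\ge(3nd/8)^{1/3}$.

### 4.2 Case 2: The Input Factor Is Exact

We now take $H_A^k=A^{-1}$ for all $k$, so that only the output factor is built from pairs. This is the undamped counterpart of the exact inversion used in the convergence analysis of Ren et al. (2021). Let $k_n$ be the least positive integer with $k_n(k_n+1)/2>n$. Then $k_n=\sqrt{2n}+O(1)$.

**Theorem 4.5.** Let $H_A^k=A^{-1}$ for all $k$.

i) (Upper bounds) For every $G\succ0$, some sequential BFGS method with exact pairs and no momentum reaches $W_*$ from every $W_0$ within $k_n$ iterations. With L-BFGS of memory $p\ge1$, $O(\sqrt n+n/p)$ iterations suffice.

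ii) (Lower bounds) Suppose that $G$ has simple eigenvalues and $\operatorname{rank}E_0=n$, which requires $d\ge n$. Any sequential method with $W_k=W_*$ satisfies:

- $k\ge k_n-1$ if its pairs are exact;
- $k\ge\sqrt n$ for arbitrary pairs;
- $k\ge n/(2p+1)$ if each $H_G^j$ is built from at most $p$ pairs.

Under the hypotheses of part ii), the optimum for exact pairs is thus $k_n-1$ or $k_n$. Memory beyond $\sqrt n$ can improve the count by only a constant factor.

## 5 The Averaged Pairs of K-BFGS

K-BFGS forms its output pair by averaging the change in $h_t$ and the change in the gradient with respect to $h_t$. It then takes moving averages over time. On (1) with full batches, the undamped pairs therefore satisfy

$$
s_i\in\operatorname{span}\{(W_l-W_{l-1})\bar a:\ 1\le l\le i\},\qquad y_i=Gs_i, \tag{5}
$$

where $\bar a$ is the mean patch.

**Theorem 5.1.** Let $H_A^k=A^{-1}$, let $G$ have simple eigenvalues, and let $\operatorname{rank}E_0=n$. Any sequential method whose pairs satisfy (5) needs at least $n/2$ iterations to reach $W_*$.

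Without any updates, the $n$ reciprocal eigenvalues of $G$, used as step sizes, reach $W_*$. On these problems, averaged pairs thus gain at most a factor of 2, while the best exact pairs gain a factor of about $\sqrt{n/2}$.

With full batches, the warm start $(A+\lambda_AI)^{-1}$ of K-BFGS already satisfies its Hessian-action secant equations and never changes. It is a multiple of $A^{-1}$ if $\lambda_A=0$ or if the inputs are whitened so that $A\propto I$. In either case Theorem 5.1 covers K-BFGS and K-BFGS(L), including their double damping and momentum.

Batch normalization removes even the factor of 2. It is well known to cancel the bias of the preceding layer (Ioffe & Szegedy, 2015). This has the following consequence for averaged pairs.

**Proposition 5.2.** In any network, consider a layer whose output is used only through batch normalization in training mode. In exact arithmetic, K-BFGS and K-BFGS(L) keep $H_G=\lambda_G^{-1}I$ for that layer at every iteration, for all minibatches and hyper-parameters. Updates with a zero pair are understood to be skipped.

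Every convolutional layer in the VGG16 model of Ren et al. (2021) is followed by batch normalization. For the algorithm as they state it, all curvature information in those layers is therefore carried by $H_A$.

## 6 Conclusion

On quadratics with an exactly Kronecker Hessian, BFGS updates of the factors can give termination long before either factor has been learned. With full batches and one pair per iteration, a square layer needs $\Theta(n^{2/3})$ iterations in the worst case. With an exact input factor and exact pairs, it needs $\sqrt{2n}+O(1)$. In the latter setting, the averaged pairs of K-BFGS need linearly many.

Our constructions use eigendecompositions and exact arithmetic, and we make no claim about their cost or numerical stability. We have not determined the leading constant in the cube-root law, or whether an inexpensive rule for choosing pairs can approach either law.

## A Realizing the Hard Problems as Convolutional Layers

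The hard problems of Theorems 4.1 and 4.2 have diagonal $A$ and $G$. The conclusions are unaffected by permuting coordinates or multiplying either matrix by a positive scalar.

For $d\ge2$, take a $1\times1$ filter and one image with $d-1$ channels and $|\mathcal T|=2(d-1)$ pixels. Let $D$ be any positive diagonal matrix with $D_{dd}=|\mathcal T|$. The patches $(\pm\sqrt{D_{ii}/2}\,e_i,\ 1)$, for $i<d$, give $\sum_ta_ta_t^\top=D$.

Under the warm start with $\lambda_A>0$, the normalized input matrix is $D(D+\lambda_AI)^{-1}$. The map $x\mapsto x/(x+\lambda_A)$ takes $(0,|\mathcal T|]$ onto $(0,|\mathcal T|/(|\mathcal T|+\lambda_A)]$. Up to scale, we therefore obtain every positive diagonal matrix whose last entry is largest. The initial output factor is scalar, so it only rescales $G$.

## B Proofs for Section 3

### B.1 The Effect of One BFGS Update

Put $S=G^{1/2}HG^{1/2}$, which is similar to $HG$. For a unit vector $u$, use the exact pair $s=G^{-1/2}u$, $y=G^{1/2}u$. Then (2) takes the standard form

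$$
S^+=(I-uu^\top)S(I-uu^\top)+uu^\top. \tag{6}
$$

The following is the codimension-one case of the theorem of Fan & Pall (1957), expressed through (6). We include the proof for completeness.

**Lemma B.1.** Let $\mathcal V$ be an invariant subspace on which $S$ has eigenvalues $\nu_1\le\dots\le\nu_m$. Let $\nu_l\le\mu_l\le\nu_{l+1}$ for $l<m$. For some unit vector $u\in\mathcal V$, the matrix $S^+$ agrees with $S$ on $\mathcal V^\perp$, fixes $u$, and has eigenvalues $\mu_1,\dots,\mu_{m-1}$ on $\mathcal V\cap u^\perp$.

*Proof.* The first two properties hold for every unit $u\in\mathcal V$. In an orthonormal eigenbasis of $\mathcal V$, the compression of $S$ to $\mathcal V\cap u^\perp$ has characteristic polynomial $\sum_iu_i^2\prod_{l\ne i}(x-\nu_l)$. If the interlacing is strict, set

$$
u_i^2=\frac{\prod_{l<m}(\nu_i-\mu_l)}{\prod_{l\ne i}(\nu_i-\nu_l)}>0 .
$$

By Lagrange interpolation, the polynomial equals $\prod_l(x-\mu_l)$. Comparing leading coefficients gives $\|u\|=1$. The general case follows by continuity and compactness of the unit sphere. ∎

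We apply this lemma to one family of lists. Let $\nu_1\le\dots\le\nu_n$ be the eigenvalues of $G$. Let $c$ be a nondecreasing integer-valued function with $c(l)\ge l$, and define

$$
\nu_l^{(j)}=\nu_{\min\{l+j,\ c(l)\}},\qquad 1\le l\le n-j. \tag{7}
$$

Then $\nu_l^{(0)}=\nu_l$. Comparing indices gives

$$
\nu_l^{(j)}\le\nu_l^{(j+1)}\le\nu_{l+1}^{(j)},\qquad l\le n-j-1. \tag{8}
$$

### B.2 Proof of Lemma 3.1

Let $c(l)$ be the least multiple of $r+1$ that is at least $l$. Apply Lemma B.1 repeatedly, using (8). After $j$ updates, $S$ is the identity on a $j$-dimensional subspace and has the eigenvalues (7) on its orthogonal complement.

If $r\ge n$, then $S=I$ after $n$ updates. Otherwise, $c(l)\le l+r\le n$ for $l\le n-r$, so $\nu_l^{(r)}=\nu_{c(l)}$. These numbers take at most $\lfloor n/(r+1)\rfloor$ values. The only other eigenvalue is 1. ∎

### B.3 Proof of Lemma 3.2

Let $\sigma_k$ and $\tau_k$ be the scalars in Definition 2.1 for $H_G^k$ and $H_A^k$. Orthogonality and symmetry give $x^\top H_G^k=\sigma_kx^\top$ and $H_A^kz=\tau_kz$. By (3),

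$$
x^\top E_{k+1}z=x^\top E_kz-\sigma_k\tau_k\,\gamma\eta\sum_{i\le k}\beta_{ki}\,x^\top E_iz .
$$

The claim follows by induction, with $\phi_0=1$ and

$$
\phi_{k+1}(\lambda)=\phi_k(\lambda)-\sigma_k\tau_k\lambda\sum_{i\le k}\beta_{ki}\phi_i(\lambda). \tag{9}
$$

These polynomials do not depend on $x$ or $z$. ∎

### B.4 Proof of Lemma 3.3

**A sufficient condition.** We begin with a standard mesh argument (Ehlich & Zeller, 1964). Put $\lambda(\theta)=1+(\kappa-1)\sin^2\theta$. The function $\psi=\phi\circ\lambda$ is a trigonometric polynomial of degree at most $2K$. Bernstein's inequality gives $\|\psi''\|_\infty\le4K^2\|\psi\|_\infty$.

The maximum of $|\psi|$ over $\mathbb R$ is attained at a point of $[0,\pi/2]$, and $\psi'$ vanishes there. By Taylor's theorem, $|\psi|\ge\frac12\|\psi\|_\infty$ within distance $1/(2K)$ of that point. It therefore suffices to make every $\theta\in[0,\pi/2]$ lie within $1/(2K)$ of some $\theta'$ with $\lambda(\theta')\in\Gamma_1\Gamma_2$.

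By symmetry, assume $m_1\le m_2$. If $m_1\le3$, take $\Gamma_1=\{1\}$ and $\Gamma_2=\{\lambda(\pi i/(8K)):0\le i\le4K\}$.

Now let $m_1\ge4$, and put $\Lambda=\log\kappa$ and $v(\theta)=\log\lambda(\theta)$. We construct sets $X,Y\subseteq[0,\Lambda/2]$ and take $\Gamma_1=\exp X$ and $\Gamma_2=\exp Y$. All products then lie in $[1,\kappa]$. Start with $X=Y=\{0,\Lambda/2\}$, so that $1$ and $\kappa$ are products.

**Dyadic pieces.** For each integer $\ell\ge0$ with $2^\ell<2K$, consider the interval $[2^{-\ell}\pi/8,\ 2^{-\ell}\pi/4]$ and its reflection about $\pi/4$. These intervals cover $[0,\pi/2]$ except for two end segments. Those have length at most $\pi/(8K)<1/(2K)$, so the products $1$ and $\kappa$ account for them.

On each interval, $v'(\theta)=(\kappa-1)\sin(2\theta)/\lambda(\theta)$ varies by a factor of at most 4. Indeed, to the left of $\pi/4$, the numerator and denominator both increase, by factors of at most 2 and 4. To the right, each varies by a factor of at most 2.

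If an interval contains $v^{-1}(\Lambda/2)$ in its interior, split it there. This leaves at most three pieces for each $\ell$. Put

$$
P_\ell=\lceil2^{-\ell/2}m_1/23\rceil,\qquad Q_\ell=\lceil2^{-\ell/2}m_2/23\rceil,
$$

so that $P_\ell Q_\ell\ge4K2^{-\ell}$. Divide the image $[b,b']$ of each piece under $v$ into $P_\ell Q_\ell$ cells of equal length $\delta$. The preimage of a cell has length at most

$$
\frac{4\cdot2^{-\ell}\pi/8}{P_\ell Q_\ell}\le\frac{\pi}{8K}<\frac1{2K}.
$$

It remains to put an endpoint of every cell into $X+Y$. Let $0\le i<P_\ell$ and $0\le j<Q_\ell$.

- If $b'\le\Lambda/2$, add $\delta i$ to $X$ and $b+\delta P_\ell j$ to $Y$. Their sums are the left endpoints.
- If $b\ge\Lambda/2$, add $\Lambda/2-\delta i$ to $X$ and $b'-\Lambda/2-\delta P_\ell j$ to $Y$. Their sums are the right endpoints.

All added points lie in $[0,\Lambda/2]$.

**Counting.** Each piece adds at most $P_\ell-1$ new points to $X$ and at most $Q_\ell$ to $Y$. Since $m_2/23\ge2\sqrt K>2^{\ell/2}$, we have $Q_\ell\le2\cdot2^{-\ell/2}m_2/23$. Using $\sum_{\ell\ge0}2^{-\ell/2}<3.5$, $m_1\ge4$ and $m_2\ge46$, we obtain

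$$
|X|\le2+\frac{10.5\,m_1}{23}\le m_1,\qquad |Y|\le2+\frac{21\,m_2}{23}\le m_2 .
$$

This completes the construction. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

**Upper bound.** Apply Lemma 3.1 to both factors and then keep them fixed. A step of size $\alpha$ multiplies $\operatorname{vec}E$ by $I-\alpha(H_AA)\otimes(H_GG)$. The Kronecker product is diagonalizable with positive eigenvalues, and the number of distinct ones is at most the stated bound. Taking their reciprocals as step sizes annihilates the error.

**Lower bound.** Put $m_1=\lfloor n/(r+e)\rfloor$ and $m_2=\lfloor d/(r+e)\rfloor$. We may assume that both are positive. Choose mutually orthogonal coordinate subspaces $\mathcal E_1,\dots,\mathcal E_{m_1}\subseteq\mathbb R^n$ and $\mathcal F_1,\dots,\mathcal F_{m_2}\subseteq\mathbb R^d$, each of dimension $r+e$. Let $G$ equal $2^iI$ on $\mathcal E_i$, let $A$ equal $3^jI$ on $\mathcal F_j$, and let both be the identity on the remaining coordinates.

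Suppose that a method with budget $r$ and exact pairs has $E_K=0$. Each $\mathcal E_i$ contains an $e$-dimensional subspace $\mathcal X_i$ orthogonal to all the output vectors $s$. It consists of eigenvectors of $G$, so it is also orthogonal to the vectors $Gs$. Choose $\mathcal Z_j\subseteq\mathcal F_j$ in the same way.

The products $2^i3^j$ are distinct, and $\phi_K$ has at most $K$ roots. By Lemma 3.2, there is a set $\Omega$ of at least $m_1m_2-K$ index pairs such that

$$
x^\top E_0z=0\qquad\text{for all }(i,j)\in\Omega,\ x\in\mathcal X_i,\ z\in\mathcal Z_j. \tag{10}
$$

Fix $\Omega$. The possible tuples of subspaces form a product of Grassmannians, of total dimension $(m_1+m_2)re$. For each tuple, (10) imposes $|\Omega|e^2$ independent linear conditions on $E_0$. The matrices $E_0$ that satisfy (10) for some tuple are therefore a smooth image of a manifold of dimension

$$
nd-|\Omega|e^2+(m_1+m_2)re .
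$$

This image has measure zero if $|\Omega|>(m_1+m_2)r/e$. There are finitely many sets $\Omega$. Hence, for almost every $E_0$, every such method satisfies

$$
m_1m_2-K\le(m_1+m_2)r/e\le(n+d)/e .
$$

**Asymptotics.** Let $m=\min(n,d)$ and $e=\lceil r\sqrt{r/m}\,\rceil$. Then $e=o(r)$ and $(n+d)/e\le2\sqrt{r/m}\;nd/r^2$. Both bounds are therefore $(1+o(1))\,nd/r^2$. ∎

### C.2 Proof of Theorem 4.2

**Part i).** Suppose first that $N=(nd)^{1/3}$. Take steps of size zero during the first $r=\lfloor N\rfloor$ iterations, while making the updates of Lemma 3.1. Then use the step sizes from Appendix C.1. Since $N\le\min(n,d)$, the total number of iterations is at most

$$
N+(1+n/N)(1+d/N)\le N+4nd/N^2=5N .
$$

Otherwise, by symmetry, assume $N=n\le d$. By (6), updates with orthonormal vectors $u$ make $S$ the identity on their span. Hence $n$ updates along $G$-conjugate directions give $H_G=G^{-1}$. Likewise, at most $n$ updates along an $A$-conjugate basis of the row space of $E_0$ give $E_0AH_A=E_0$. Make these updates during $n$ steps of size zero, and then take one unit step.

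**Part ii).** Put $m_1=\lfloor n/(8K)\rfloor$ and $m_2=\lfloor d/(8K)\rfloor$. Since $K\le N/60$,

$$
m_1m_2\ge\frac n{10K}\cdot\frac d{10K}\ge2160K\ge46^2K .
$$

Take $\Gamma_1=\{\gamma_i\}$ and $\Gamma_2=\{\eta_j\}$ from Lemma 3.3, and write $C=C_K(\kappa)$. For $\deg\phi\le K$, the extremal property of Chebyshev polynomials gives

$$
|\phi(0)|\le C\max_{[1,\kappa]}|\phi|\le2C\max_{i,j}|\phi(\gamma_i\eta_j)| .
$$

By the Hahn–Banach theorem, there are numbers $b_{ij}$ with $\sum|b_{ij}|\le2C$ such that $\phi(0)=\sum b_{ij}\phi(\gamma_i\eta_j)$ for all such $\phi$. Put $w_{ij}=|b_{ij}|/\|b\|_1$. By the Cauchy–Schwarz inequality,

$$
\sum_{i,j}w_{ij}\,\phi(\gamma_i\eta_j)^2\ge\frac1{4C^2}\qquad\text{whenever }\deg\phi\le K,\ \phi(0)=1. \tag{11}
$$

Let $G$ have diagonal blocks $\gamma_iI_{8K}$ and let $A$ have diagonal blocks $\eta_jI_{8K}$. Fill any remaining diagonal entries with $\gamma_1$ and $\eta_1$, respectively. Then $\operatorname{cond}(A\otimes G)\le\kappa$. Let block $(i,j)$ of $E_0$ be $\sqrt{w_{ij}/(\gamma_i\eta_j)}\,I_{8K}$, and let all other entries be zero. Then $f(W_0)=4K$.

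During its first $K$ iterations, a sequential method has budget $K$. In output block $i$, the vectors orthogonal to all output pairs form a subspace of dimension at least $6K$. Let $X_i$ be a matrix with $8K$ rows whose columns are an orthonormal basis of this subspace. Define $Z_j$ similarly for input block $j$.

As subspaces of $\mathbb R^{8K}$, the ranges of $X_i$ and $Z_j$ intersect in dimension at least $4K$. Hence $\|X_i^\top Z_j\|_F^2\ge4K$. Writing $E_K^{ij}$ for block $(i,j)$ of $E_K$, Lemma 3.2 and (11) give

$$
\begin{aligned}
f(W_K)&\ge\frac12\sum_{i,j}\gamma_i\eta_j\|X_i^\top E_K^{ij}Z_j\|_F^2\\
&=\frac12\sum_{i,j}w_{ij}\,\phi_K(\gamma_i\eta_j)^2\|X_i^\top Z_j\|_F^2
\ \ge\ \frac{2K}{4C^2}=\frac{f(W_0)}{8C^2}.
\end{aligned}
$$

This proves part ii). ∎

### C.3 Proof of Corollary 4.3

Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then $\frac12q^{-K}\le C_K(\kappa)\le q^{-K}$, and $\log(1/q)=\Theta(\kappa^{-1/2})$ for $\kappa\ge2$. Conjugate gradients and Theorem 4.2 i) give the upper bound.

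A method that reaches the tolerance early can remain at its iterate. Theorem 4.2 ii) therefore rules out every horizon $K\le N/60$ with $q^{2K}>8\epsilon$. For $\epsilon\le1/16$, we have $\log(1/(8\epsilon))\ge\frac14\log(1/\epsilon)$. At least one iteration is always needed, so the lower bound follows. ∎

### C.4 Proof of Proposition 4.4

The step from $W_j$ multiplies $\operatorname{vec}(G^{1/2}E_jA^{1/2})$ by $I-\alpha_jS_A\otimes S_G$, where $S_G=G^{1/2}H_G^jG^{1/2}$ and $S_A=A^{1/2}H_A^jA^{1/2}$. The nullity of this matrix is the number of pairs $(\gamma,\eta)$ of eigenvalues of $S_G$ and $S_A$ with $\alpha_j\gamma\eta=1$, counted with multiplicity. It is zero if $\alpha_j=0$, so assume $\alpha_j\ne0$.

The matrices $S_G$ and $S_A$ differ from $\sigma_jG$ and $\tau_jA$ by symmetric matrices of rank at most $2j$. By interlacing, such a perturbation changes the number of eigenvalues in any interval by at most $2j$. In particular, all multiplicities are at most $2j+1$.

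Let $\mathcal J$ be the smallest interval containing the spectrum of $\sigma_jG$. At most $2j$ eigenvalues of $S_G$ lie outside $\mathcal J$. The interval $\{1/(\alpha_j\gamma):\gamma\in\mathcal J\}$ contains at most one eigenvalue of $\tau_jA$, and hence at most $2j+1$ eigenvalues of $S_A$. The nullity is therefore at most $2j(2j+1)+(2j+1)^2\le2(2j+1)^2$.

The product of the $k$ iteration matrices is zero, so their nullities sum to at least $nd$. Thus $nd\le2\sum_{j<k}(2j+1)^2\le8k^3/3$. ∎

### C.5 Proof of Theorem 4.5

**Part i).** A step of size $\alpha$ multiplies $G^{1/2}E_j$ on the left by $I-\alpha S_j$, where $S_j=G^{1/2}H_G^jG^{1/2}$. Put $t_j=j(j+1)/2$. In (7), let $c(l)$ be the least triangular number that is at least $l$.

After $j$ iterations, we maintain an orthogonal decomposition $\mathbb R^n=\mathcal D_j\oplus\mathcal U_j\oplus\mathcal V_j$ into invariant subspaces of $S_j$ such that:

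1. the columns of $G^{1/2}E_j$ are orthogonal to $\mathcal D_j$;
2. $S_j$ is the identity on $\mathcal U_j$;
3. the eigenvalues of $S_j$ on $\mathcal V_j$ are $\nu_l^{(j)}$, for $t_j<l\le n-j$.

These properties hold for $j=0$ with $\mathcal V_0=\mathbb R^n$.

Suppose that $\mathcal V_j\ne\{0\}$. Then $t_{j+1}\le n$. Every listed index $l\le t_{j+1}$ has $c(l)=t_{j+1}\le l+j$, so its eigenvalue is $\nu_{t_{j+1}}$. A step of size $1/\nu_{t_{j+1}}$ removes the error along all the corresponding eigenvectors. Move their span from $\mathcal V_j$ into $\mathcal D_j$.

If nothing remains of $\mathcal V_j$, skip the update. Otherwise, apply Lemma B.1 to the remainder. By (8), we may prescribe the new eigenvalues $\nu_l^{(j+1)}$ for $t_{j+1}<l\le n-j-1$. Move the vector $u$ into $\mathcal U_j$. The three properties now hold for $j+1$.

The space $\mathcal V_j$ is zero once $t_j+j\ge n$, that is, for $j=k_n-1$. One unit step then removes the error in $\mathcal U_j$. The pairs and step sizes do not depend on $W_0$.

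For memory $p$, make the updates of Lemma 3.1 with $r=\min\{p,\lfloor\sqrt n\rfloor\}$ and skip all later ones. No pair is discarded, so L-BFGS coincides with BFGS. The total number of iterations is at most $r+1+n/(r+1)=O(\sqrt n+n/p)$.

**Part ii).** Write $H_G^j=\sigma_jI+L_j$ and $F_j=G\sum_{i\le j}\beta_{ji}E_i$, so that $E_{j+1}=E_j-H_G^jF_j$. Define $\phi_j$ by (9) with $\tau_j=1$, and put $R_j=E_j-\phi_j(G)E_0$. Then $R_0=0$ and

$$
R_{j+1}=R_j-\sigma_jG\sum_{i\le j}\beta_{ji}R_i-L_jF_j .
$$

By induction, there are polynomials $q_{kj}$ such that

$$
R_k=\sum_{j<k}q_{kj}(G)L_jF_j,\qquad \deg q_{kj}\le k-1-j. \tag{12}
$$

The eigenvalues of $G$ are simple and $\phi_k$ has at most $k$ roots. Since $E_0$ has full row rank, $\operatorname{rank}(\phi_k(G)E_0)\ge n-k$. Thus $E_k=0$ implies

$$
n\le k+\operatorname{rank}R_k. \tag{13}
$$

For arbitrary pairs, $\operatorname{rank}L_j\le2j$, so $n\le k+k(k-1)=k^2$. If each factor is built from at most $p$ pairs, then $\operatorname{rank}L_j\le2p$, so $n\le(2p+1)k$.

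For exact pairs, the range of $L_j$ lies in $\operatorname{span}\{s_i,Gs_i:i\le j\}$. By (12),

$$
\operatorname{range}R_k\subseteq\operatorname{span}\{G^ls_i:\ 1\le i\le k-1,\ 0\le l\le k-i\}.
$$

This space has dimension at most $k(k+1)/2-1$. Now (13) gives $n\le(k+1)(k+2)/2-2$, and hence $k+1\ge k_n$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

We use the notation of Appendix C.5. Put $v=E_0\bar a$ and $\mathcal K_j=\operatorname{span}\{Gv,\dots,G^jv\}$, with $\mathcal K_0=\{0\}$. We show by induction that $(W_j-W_0)\bar a\in\mathcal K_j$.

Suppose that this holds up to $j$. By (5), $s_i\in\mathcal K_j$ and $y_i\in\mathcal K_{j+1}$ for $i\le j$. Hence $\operatorname{range}L_j\subseteq\mathcal K_{j+1}$. Also $E_i\bar a\in v+\mathcal K_j$ for $i\le j$, so $F_j\bar a\in\mathcal K_{j+1}$. Therefore

$$
(W_{j+1}-W_j)\bar a=-(\sigma_jI+L_j)F_j\bar a\in\mathcal K_{j+1},
$$

which completes the induction.

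Since $q_{kj}(G)\mathcal K_{j+1}\subseteq\mathcal K_k$, equation (12) gives $\operatorname{rank}R_k\le k$. By (13), $E_k=0$ implies $n\le2k$. ∎

### D.2 Proof of Proposition 5.2

Batch normalization is unchanged when one vector is added to the outputs $h_t$ at all locations of all examples in the minibatch. Its Jacobian annihilates these directions. The back-propagated gradients with respect to the $h_t$ therefore sum to zero over the minibatch and the locations. This holds in both passes of K-BFGS, so the averaged gradient difference is zero. Its moving average $y$ starts at zero and remains zero.

Powell's damping is applied only if $s^\top y<\mu_1y^\top Hy$, where $\mu_1$ is its threshold parameter. This inequality fails for $y=0$. Thus $\theta=1$ in (4), and the damped pair is $(s,\lambda_Gs)$.

The matrix $H=\lambda_G^{-1}I$ already satisfies $H\tilde y=\tilde s$, so (2) leaves it unchanged. Both BFGS and L-BFGS start from this matrix and apply only such pairs. ∎
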